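# Boundedness of the Projected Surrogate Constraints Method for Infeasible Problems

Claude

*Autonomous unpublished manuscript*

The long steps of the projected surrogate constraints method (PSC-method) are justified by Fejér monotonicity with respect to the solution set. If there is no solution, this argument is void and the iterates need not converge. Ordinary relaxed projections onto finitely many polyhedra at least stay bounded, by a theorem of Meshulam and its extensions. These results cover neither long steps nor nonpolyhedral sets.

We determine the closed convex sets $C\subset\mathbb R^n$ for which the PSC-method is bounded on every finite system of linear inequalities. We assume that only violated constraints receive positive weights, that the constraints combined in one step have a common solution, and that the relaxation parameters lie in $[0,\bar\mu]$ with $\bar\mu<2$. Otherwise the weights and relaxation parameters vary freely. All such sequences are bounded if and only if every bounded subset of every linear image of $C$ is covered by the image of a bounded subset of $C$. The sets with this property form the largest class containing the hyperplanes for which Meshulam's theorem holds. This class contains all nonempty sets defined by finitely many convex polynomial inequalities. For polyhedral $C$ we give an explicit bound and show that an exponential dependence on the dimension is unavoidable.

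*Keywords:* Split feasibility problem, surrogate constraints, infeasible problem, Meshulam's theorem, convex polynomials

*2020 Mathematics Subject Classification:* 65K05, 90C25, 52A20, 47H09

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Let $A$ be a matrix with unit columns $a_i\in\mathbb R^n$, $i\in I=\{1,\dots,m\}$, and let $b=(\beta_1,\dots,\beta_m)^\top$. Write $r(x)=A^\top x-b$ for the residual vector and $\rho_i(x)$ for its coordinates. The *linear split feasibility problem* (LSFP) asks for a point of $M=C\cap M_0$, where $M_0=\{x:r(x)\le0\}$. The *PSC-method* of Cegielski [10] has the form

$$x_1\in C,\qquad x_{k+1}=P_C(x_k-\mu_k\gamma_kAw_k), \tag{1}$$

with relaxation parameters $\mu_k$, step sizes $\gamma_k\ge0$ and weights $w_k=(\omega_{k,i})_{i\in I}\ge0$. We suppose, as Yang and Murty [22] do, that

$$\omega_{k,i}=0\quad\text{if }\rho_i(x_k)\le0. \tag{2}$$

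The *long step* is

$$\gamma_k=\frac{r(x_k)^\top w_k}{\|Aw_k\|^2}\qquad(\gamma_k=0\text{ if }Aw_k=0). \tag{3}$$

It corresponds to the projection onto the surrogate constraint $\{y:w_k^\top r(y)\le0\}$.

For short steps and suitable weights, it is proved in [10] that (1) converges even if $M=\varnothing$, provided that the iteration operator has a fixed point. Long steps are analyzed there only for $M\ne\varnothing$. Their divergence on infeasible problems, which are common in tomography and radiation therapy, is named as their drawback. We ask how bad this divergence can be: when can the iterates escape to infinity?

For methods which use one constraint at a time this question has a long history. The perceptron cycling theorem [17, 7] gives boundedness for steps of fixed length, and Amaldi and Hauser [2] generalized and quantified it. Projections applied in any order generate bounded sequences for finitely many hyperplanes [1] and, by Meshulam's theorem [16], for finitely many affine subspaces. Bauschke and Tung extended this to relaxed projections onto polyhedra [4] and studied affine subspaces of Hilbert spaces [5]. Reem and Censor [20] treated perturbations and string-averaging. All these results concern linear constraints. Two further difficulties arise in (1). The long step with variable weights is not a nonexpansive operator, and for general convex sets even alternating projections can be unbounded.

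We work with a more general scheme. Let $\varphi_i:\mathbb R^n\to\mathbb R_+$, $i\in I$, be convex functions, which represent the constraints $\varphi_i(x)=0$, and consider

$$x_{k+1}=P_C(x_k-\mu_k\gamma_ks_k),\qquad s_k=\sum_{i\in I}\omega_{k,i}\,g_{k,i},\quad g_{k,i}\in\partial\varphi_i(x_k). \tag{4}$$

Its long step is

$$\bar\gamma_k=\frac{\sum_{i}\omega_{k,i}\varphi_i(x_k)}{\|s_k\|^2}\qquad(\bar\gamma_k=0\text{ if }s_k=0). \tag{5}$$

For $\varphi_i=\rho_{i+}$ this scheme contains (1)–(3). Distance functions give the extrapolated projections of Pierra [19], and positive parts of convex functions give extrapolated subgradient projections [11]. The function $\operatorname{dist}(A^\top x,Q)$ gives the CQ-method [9] and its long step version [15].

**Definition 1.1.** The weight vector $w_k$ has *consistent support* if the constraints $i$ with $\omega_{k,i}>0$ have a common solution in $\mathbb R^n$.

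This solution need not lie in $C$. For the LSFP the condition therefore holds for all weights if $M_0\neq\varnothing$. It also holds for block methods whose blocks are separately solvable, for example when the columns in each block are linearly independent.

In Section 2 we introduce the *lifting property* of a convex set and its counterpart for functions. In Section 3 we construct a function which takes over the role of the distance to a solution. Section 4 contains our main result, Theorem 4.4: the lifting property of $C$ is necessary and sufficient for the boundedness of all sequences (1)–(3) with consistent supports and $\sup_k\mu_k<2$. The same property describes exactly how far Meshulam's theorem extends in $\mathbb R^n$. In Section 5 we make the bound explicit for linear constraints and polyhedral $C$. In Section 6 we obtain fixed points, limit cycles and certificates of infeasibility. All spaces are finite dimensional.

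We use the following notation:

- $t_+=\max\{t,0\}$;
- $P_D$ is the metric projection onto a closed convex set $D$, and $N_D(x)$ is its normal cone at $x$;
- $\pi_d$ is the orthogonal projection onto $d^\perp$;
- $f^\infty(d)=\lim_{t\to\infty}f(x+td)/t$ is the recession function of a finite convex function $f$.

The last limit does not depend on $x$, and $f^\infty(d)\le0$ holds if and only if $t\mapsto f(x+td)$ is nonincreasing for every $x$ [21, Theorems 8.5 and 8.6].

We also use the following standard facts; see [8] and [3, Chapters 4 and 5].

**(F)** Let $T$ be a finite composition of relaxed projections $\mathrm{Id}+\mu_j(P_{C_j}-\mathrm{Id})$ in $\mathbb R^n$, with $\mu_j\in(0,2)$. If $T$ has a bounded orbit, then every orbit converges to a fixed point of $T$. If $\bigcap_jC_j\ne\varnothing$, then $\operatorname{Fix}T=\bigcap_jC_j$.

## 2. Assumptions for sets and functions

**Definition 2.1.** A nonempty closed convex set $C\subset\mathbb R^n$ has the *lifting property* if, for every linear map $L$ on $\mathbb R^n$, every bounded subset of $L(C)$ is contained in the image of a bounded subset of $C$.

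It suffices to consider orthogonal projections, because $L$ is the projection onto $(\ker L)^\perp$ followed by an injective map. The property implies that $L(C)$ is closed, because a convergent sequence in $L(C)$ has bounded preimages in $C$. Compact convex sets have the property, and it passes to linear images.

**Definition 2.2.** A convex function $\varphi:X\to\mathbb R_+$ on a Euclidean space $X$ is *uniformly attaining* if for every subspace $F\subset X$ and every $R>0$ there is $R'>0$ with the following property: whenever $\|y\|\le R$, the infimum of $\varphi$ over $y+F$ is attained at a point of norm at most $R'$.

**Lemma 2.3.**

(i) *A nonempty closed convex set $C$ has the lifting property if and only if $\operatorname{dist}(\cdot,C)$ is uniformly attaining.*

(ii) *If $\varphi$ is uniformly attaining and $L$ is linear, then $x\mapsto\varphi(Lx+c)$ is uniformly attaining.*

(iii) *If $f$ is a convex polynomial, then $f_+$ is uniformly attaining.*

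**Proof.** (i) Let $P=P_{F^\perp}$. The infimum of $\operatorname{dist}(\cdot,C)$ over $y+F$ equals $\operatorname{dist}(Py,P(C))$. Suppose that $C$ has the lifting property and that $\|y\|\le R$. The point $p$ of $P(C)$ nearest to $Py$ ranges over a bounded set, so $p=Pc$ with $c$ in a bounded subset of $C$. The infimum is attained at $c+Py-p\in y+F$. Conversely, for $y\in P(C)$ the infimum is zero, so every minimizer is a preimage of $y$ in $C$.

(ii) For $\|y\|\le R$, the function $\varphi$ has a minimizer $Ly+c+v$ over $Ly+c+L(F)$ with $v$ in a bounded subset of $L(F)$. Apply to $v$ a fixed linear right inverse of $L:F\to L(F)$.

(iii) If $f^\infty(d)\le0$, then $t\mapsto f(x+td)$ is a nonincreasing convex polynomial on $\mathbb R$. Hence it is affine, with slope $f^\infty(d)$.

Fix $F$ and $R$. If $f^\infty(d)<0$ for some $d\in F$, then one large $t$ gives $f_+(y+td)=0$ for all $\|y\|\le R$. Otherwise $F_0=\{d\in F:f^\infty(d)\le0\}$ is the subspace of directions in $F$ along which $f$ is constant. Put $F_1=F\cap F_0^\perp$. The closed convex set

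$$\{x:\operatorname{dist}(x,F_1)\le R,\ f(x)\le\max_{\|y\|\le R}f(y)\}$$

has no nonzero recession direction, so it is compact. For each $\|y\|\le R$ it contains a minimizer of $f$ over $y+F_1$. This point also minimizes $f_+$ over $y+F$. □

**Lemma 2.4.** *Let $\varphi$ be uniformly attaining on $X$ and let $\|d\|=1$.*

(i) *If $\varphi^\infty(d)>0$, there is $\alpha\in(0,1)$ such that $\varphi(x)\to\infty$ as $\|x\|\to\infty$ in the cone $\{x:\langle d,x\rangle\ge\alpha\|x\|\}$.*

(ii) *If $\varphi^\infty(d)=0$, then $\varphi^d(y)=\inf_{s\in\mathbb R}\varphi(y+sd)$ is uniformly attaining on $d^\perp$. Moreover, for each $R$ there is $s_0$ such that*

$$\varphi(y+sd)=\varphi^d(y)\quad\text{for }y\in d^\perp,\ \|y\|\le R,\ s\ge s_0.$$

**Proof.** (i) Choose $t_0>0$ with $\varphi(t_0d)>\varphi(0)+1$. The same inequality holds for all unit vectors $u$ near $d$. By convexity, $\varphi(tu)\ge t/t_0$ for these $u$ and all $t\ge t_0$.

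(ii) The function $\varphi^d$ is convex and nonnegative. For $F\subset d^\perp$ and $y\in d^\perp$, the map $\pi_d$ sends a minimizer of $\varphi$ over $y+F+\mathbb Rd$ to a minimizer of $\varphi^d$ over $y+F$. This proves the first claim. The second follows from Definition 2.2 with $F=\mathbb Rd$, since $\varphi$ is nonincreasing along $d$. □

**Example 2.5.** The lifting property is strictly stronger than the closedness of all linear images, which Klee [14] related to the absence of asymptotes. Let

$$C=\{x\in\mathbb R^3:\ \xi_1^4\le\xi_2\le1,\ \ \xi_1^2\le\xi_2\xi_3,\ \ \xi_3\ge0\}.$$

The recession cone of $C$ is the ray spanned by $d=(0,0,1)^\top$. The projection $\pi_d(C)$ is the compact set given by $\xi_1^4\le\xi_2\le1$. If $Ld=0$, then $L(C)$ is compact. If $Ld\neq0$, then $L(C)$ is closed by [21, Theorem 9.1]. However, for $0<t\le 1$ every point of $C$ above $(t,t^4)$ has $\xi_3\ge t^{-2}$. So $C$ lacks the lifting property.

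## 3. A substitute for Fejér monotonicity

In an infeasible problem no single point can serve as a target for all steps. The next lemma provides targets $z$ which depend on the step, together with one function $V$ which records the progress towards all of them.

Induction on the dimension with a finite covering of the sphere goes back to the perceptron cycling theorem [17, 7]. The elimination of recession directions is familiar from existence theorems such as [6].

**Lemma 3.1.** *Let $\varphi_j$, $j\in J$, be finitely many uniformly attaining functions on a Euclidean space $X$, and let $B>0$ and $\theta\in(0,1)$. There are $R>0$ and $V:X\to\mathbb R$, with $V-\|\cdot\|^2$ Lipschitz continuous, which have the following property. For all $x,x'\in X$ and every $\ell\ge\|x'-x\|$ there is $z$ with $\|z\|\le R$ which satisfies (S) or (L):*

**(S)** *$\ell\le R$, $\ \varphi_j(z)\le\varphi_j(x)$ for all $j\in J$, and*

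$$V(x')-V(x)\le2\langle x'-x,\,x-z\rangle;$$

**(L)** *$\ell\ge B/\theta$, $\ \varphi_j(z+e)\le\varphi_j(e)+\theta\varphi_j(x)$ for all $j\in J$ and all $\|e\|\le B$, and*

$$V(x')-V(x)\le\|x'-z\|^2-\|x-z\|^2+\theta\ell^2.$$

**Proof.** We use induction on $\dim X$ and allow $J=\varnothing$. If $\dim X=0$, take $V=0$ and $R=B/\theta$. Let $\dim X\ge1$. We shall use the following immediate observation twice.

**(O)** If $U-\|\cdot\|^2$ has Lipschitz constant $K_U$ and $\ell\ge\max\{K_U,B\}/\theta$, then (L) holds for the function $U$ with $z=0$.

*Step 1. Functions attached to directions.* For a unit vector $d$ let $J_d=\{j:\varphi_j^\infty(d)=0\}$. By Lemma 2.4(i) there is $\alpha_d\in(0,1)$ such that every $\varphi_j$ with $j\notin J_d$ tends to infinity in the cone

$$K_d=\{x:\langle d,x\rangle\ge\alpha_d\|x\|\}.$$

Choose $\alpha'_d\in(\alpha_d,1)$. Finitely many of the caps $\{u:\langle d,u\rangle>\alpha_d'\}$, say those with $d\in\mathcal D$, cover the unit sphere.

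For $d\in\mathcal D$ apply the induction hypothesis in $d^\perp$ to the functions $\varphi_j^d$, $j\in J_d$, with the same $B$ and $\theta$. We obtain $V_d$ and $R_d$. Choose $K$ such that $|V_d(y)-\|y\|^2|\le K(1+\|y\|)$ for all $d\in\mathcal D$ and $y\in d^\perp$.

Put $t_d=t/\alpha'_d$, where $t$ is so large that, for every $d\in\mathcal D$,

$$t(1-\alpha_d/\alpha_d')>K \tag{6}$$

and

$$\varphi_j(y+sd)=\varphi_j^d(y)\quad\text{if }j\in J_d,\ y\in d^\perp,\ \|y\|\le R_d+B,\ s\ge t_d-R_d-B. \tag{7}$$

This is possible by Lemma 2.4(ii). Define

$$W_d(x)=(\langle d,x\rangle-t_d)^2+V_d(\pi_dx),\qquad W=\min_{d\in\mathcal D}W_d.$$

We have

$$W_d(x)-\|x\|^2=-2t_d\langle d,x\rangle+t_d^2+V_d(\pi_dx)-\|\pi_dx\|^2,$$

so $W-\|\cdot\|^2$ is Lipschitz continuous.

*Step 2. The minimizing direction.* Every $x$ satisfies $\langle d,x\rangle\ge\alpha_d'\|x\|$ for some $d\in\mathcal D$. Hence

$$W(x)-\|x\|^2\le(-2t+K)\|x\|+K+\max_{d\in\mathcal D}t_d^2.$$

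On the other hand, if $x\notin K_d$, then

$$W_d(x)-\|x\|^2\ge(-2t\alpha_d/\alpha_d'-K)\|x\|-K.$$

By (6), for all sufficiently large $\|x\|$ the equality $W_d(x)=W(x)$ implies $x\in K_d$.

Put $R_0=\max_{d\in\mathcal D}(t_d+2R_d)$. Let $\Gamma\ge0$ be an upper bound for all $\varphi_j(u)$ with $\|u\|\le R_0+B$. By the choice of the cones there is $R_1>0$ such that

$$\|x\|\ge R_1,\ \ W_d(x)=W(x),\ \ j\notin J_d\quad\Longrightarrow\quad\theta\varphi_j(x)\ge\Gamma. \tag{8}$$

*Step 3. If $\|x\|\ge R_1$, the assertion holds for $W$ and $R_0$.* Choose $d$ with $W_d(x)=W(x)$. Write $x=y+sd$ and $x'=y'+s'd$ with $y,y'\in d^\perp$. Then

$$W(x')-W(x)\le(s'-t_d)^2-(s-t_d)^2+V_d(y')-V_d(y). \tag{9}$$

The induction hypothesis for $y,y',\ell$ gives a point $\bar z\in d^\perp$ with $\|\bar z\|\le R_d$.

Suppose first that $\bar z$ satisfies (S). Then $|s'-s|\le\ell\le R_d$. Put

$$\sigma=t_d-\tfrac12(s'-s),\qquad z=\bar z+\sigma d.$$

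We have $\|z\|\le R_0$ and $(s'-t_d)^2-(s-t_d)^2=2(s'-s)(s-\sigma)$. So (9) gives $W(x')-W(x)\le2\langle x'-x,x-z\rangle$. For $j\in J_d$, equality (7) yields

$$\varphi_j(z)=\varphi_j^d(\bar z)\le\varphi_j^d(y)\le\varphi_j(x).$$

For $j\notin J_d$ we have $\varphi_j(z)\le\Gamma\le\varphi_j(x)$ by (8). Thus $z$ satisfies (S).

Suppose now that $\bar z$ satisfies (L), and put $z=\bar z+t_dd$. Then $\|z\|\le R_0$, and (9) gives the last inequality in (L). Let $\|e\|\le B$. For $j\in J_d$, equality (7) yields

$$\varphi_j(z+e)=\varphi_j^d(\bar z+\pi_de)\le\varphi_j^d(\pi_de)+\theta\varphi_j^d(y)\le\varphi_j(e)+\theta\varphi_j(x).$$

For $j\notin J_d$ we have $\varphi_j(z+e)\le\Gamma\le\theta\varphi_j(x)$. Thus $z$ satisfies (L).

*Step 4. Truncation.* Let $\ell_0$ be the threshold in (O) for $W$, and put

$$\tau=\max\{W(u):\|u\|\le R_1+\ell_0\},\qquad V=\max\{W,\tau\}.$$

The function $V$ is locally Lipschitz and equals $W$ outside a compact set. Hence $V-\|\cdot\|^2$ is Lipschitz continuous. Let $\ell_1$ be the threshold in (O) for $V$, and put

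$$R=R_0+\ell_1+\max\{\|u\|:W(u)\le\tau\}.$$

Suppose that $W(x')>\tau$. Then $V(x')-V(x)\le W(x')-W(x)$ and $\|x'\|>R_1+\ell_0$. If $\ell\ge\ell_0$, apply (O) to $W$. Otherwise $\|x\|\ge R_1$ and Step 3 applies.

Suppose that $W(x')\le\tau$. If $\ell\ge\ell_1$, apply (O) to $V$. Otherwise $\ell\le R$, $\|x\|\le R$ and $V(x')=\tau\le V(x)$. So (S) holds with $z=x$. □

**Corollary 3.2.** *For finitely many uniformly attaining functions $\varphi_j$ there is $R$ such that for every $x$ some $z$ with $\|z\|\le R$ satisfies $\varphi_j(z)\le\varphi_j(x)$ for all $j$.*

**Proof.** Take $x'=x$ and $\ell=0$ in Lemma 3.1. Then (L) is impossible. □

**Corollary 3.3.** *The set of common zeros of finitely many uniformly attaining functions has the lifting property if it is nonempty. In particular, the property is preserved by nonempty finite intersections. It holds for every nonempty set $\{x:f_1(x)\le0,\dots,f_p(x)\le0\}$ with convex polynomials $f_j$.*

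**Proof.** Let $L$ be a linear map with coordinates $L_i$, and let $h>0$. Add the functions $(h\pm L_i(\cdot))_+$ to the given ones and apply Corollary 3.2. If $x$ is a common zero of the given functions and $|L_ix|\le h$ for all $i$, then $z$ is also a common zero and $h\pm L_iz\le h\pm L_ix$. Hence $Lz=Lx$ and $\|z\|\le R$. The remaining claims follow from Lemma 2.3. □

**Theorem 3.4.** *Let $\varphi_j$, $j\in J$, be finitely many uniformly attaining functions on $\mathbb R^n$, and let $B>0$ and $\nu\in(0,2)$. There is a continuous function $V$ with bounded sublevel sets such that $V(x')\le V(x)$ for every step*

$$x'=x-\sum_{j\in J}\lambda_jg_j,\qquad\lambda_j\ge0,\quad g_j\in\partial\varphi_j(x),$$

*which satisfies either $\|x'-x\|\le B$ or, for some $e$ with $\|e\|\le B$,*

$$\|x'-x\|^2+2\sum_j\lambda_j\varphi_j(e)\le\nu\sum_j\lambda_j\varphi_j(x)+B^2. \tag{10}$$

**Proof.** Choose $\theta\in(0,1)$ with $\nu(1+3\theta)\le2(1-\theta)^2$ and take $V$ from Lemma 3.1. For a given step put $\ell=\|x'-x\|$ and $\Phi=\sum_j\lambda_j\varphi_j\ge0$. Since $x-x'\in\partial\Phi(x)$,

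$$\langle x'-x,x-u\rangle\le\Phi(u)-\Phi(x)\quad\text{for all }u. \tag{11}$$

In case (S) we get $V(x')-V(x)\le2(\Phi(z)-\Phi(x))\le0$.

In case (L) we have $B\le\theta\ell<\ell$, so (10) holds for some $e$. Inequality (11) with $u=z+e$ gives

$$\langle x'-x,x-z\rangle\le\Phi(z+e)-\Phi(x)+B\ell\le\Phi(e)-(1-\theta)\Phi(x)+\theta\ell^2.$$

Consequently,

$$V(x')-V(x)\le2\langle x'-x,x-z\rangle+(1+\theta)\ell^2\le(1+3\theta)\big(\ell^2+2\Phi(e)\big)-2(1-\theta)\Phi(x).$$

Since $B^2\le\theta\ell^2$, inequality (10) implies $(1-\theta)(\ell^2+2\Phi(e))\le\nu\Phi(x)$. By the choice of $\theta$, the right-hand side above is nonpositive. □

## 4. Boundedness results

**Theorem 4.1.** *Let $C$ have the lifting property and let $\varphi_i$, $i\in I$, be uniformly attaining. Let $(x_k)$ be generated by (4) with $\mu_k\in[0,\bar\mu]$, where $\bar\mu<2$. Suppose that there is $B_0$ such that every step is of one of the following types:*

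(a) *$\|\mu_k\gamma_ks_k\|\le B_0$;*

(b) *$\gamma_k\le\bar\gamma_k$ and $w_k$ has consistent support;*

(c) *$\gamma_k\le\bar\gamma_k$ and $\gamma_k\omega_{k,i}\le B_0\varphi_i(x_k)$ for all $i\in I$.*

*Then $(x_k)$ is bounded. The bound depends only on $C$, the functions $\varphi_i$, $\bar\mu$, $B_0$ and $x_1$.*

**Proof.** We may suppose that $\bar\mu\ge1$. Choose $\varepsilon>0$ with $\nu=\bar\mu+\varepsilon<2$, and add $\varphi_0=\operatorname{dist}(\cdot,C)$ to the functions. For each of the finitely many subfamilies which have a common zero, fix one such zero. Let $B\ge B_0$ exceed the norms of these points and satisfy

$$B^2\ge\frac{8B_0}{\varepsilon}\sum_{i\in I}\varphi_i(0)^2.$$

We show that Theorem 3.4 applies to both halves of every iteration.

The projection $x\mapsto P_Cx$ is a step with $\lambda_0=\varphi_0(x)$ and all other $\lambda_j$ equal to zero. Its squared length is $\lambda_0\varphi_0(x)$, so (10) holds with the chosen zero $e$ of $\varphi_0$.

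Consider now $x=x_k$ and $x'=x_k-\mu_k\gamma_ks_k$, with $\lambda_i=\mu_k\gamma_k\omega_{k,i}$. Type (a) is covered directly. If $\gamma_k\le\bar\gamma_k$, then (5) gives

$$\|x'-x\|^2\le\bar\mu\sum_i\lambda_i\varphi_i(x). \tag{12}$$

For type (b), inequality (10) follows with $e$ the chosen common zero of the constraints used.

For type (c) take $e=0$. If $2\varphi_i(0)>\varepsilon\varphi_i(x)$, then $\lambda_i\le2B_0\varphi_i(x)\le4B_0\varphi_i(0)/\varepsilon$. Treating these indices separately from the others, we obtain

$$2\sum_i\lambda_i\varphi_i(0)\le\varepsilon\sum_i\lambda_i\varphi_i(x)+B^2.$$

Together with (12) this gives (10). Therefore $V(x_k)\le V(x_1)$ for all $k$. □

**Remark 4.2.** By Lemma 2.3, the theorem applies to any finite mixture of linear inequalities, convex polynomial inequalities and split constraints $A_i^\top x\in Q_i$, where each $Q_i$ has the lifting property.

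Type (b) contains the long steps. Type (c) contains the simultaneous projection method with changing weights and the CQ-method. Type (a) extends the perceptron cycling theorem. For $C=\mathbb R^n$ it shows that a sequence (4) with uniformly attaining $\varphi_i$ is bounded if and only if $(x_{k+1}-x_k)$ is bounded, whatever the weights and step sizes are.

**Corollary 4.3.** *Let $C_1,\dots,C_m\subset\mathbb R^n$ have the lifting property. Then every sequence*

$$x_{k+1}=x_k+\mu_k(P_{C_{i_k}}x_k-x_k),\qquad i_k\in I,\quad0\le\mu_k\le\bar\mu<2,$$

*is bounded.*

**Proof.** Apply Theorem 4.1(b) with $C=\mathbb R^n$, $\varphi_i=\operatorname{dist}(\cdot,C_i)$ and one nonzero weight in each step. □

The assumption on the sets cannot be weakened.

**Theorem 4.4.** *For a nonempty closed convex set $C\subset\mathbb R^n$ the following conditions are equivalent.*

(i) *$C$ has the lifting property.*

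(ii) *For every finite system $A^\top x\le b$, every sequence generated by (1)–(3) with consistent supports, $\mu_k\ge0$ and $\sup_k\mu_k<2$ is bounded.*

(iii) *For every finite family of hyperplanes, every sequence obtained by applying $P_C$ and the projections onto these hyperplanes, in any order, is bounded.*

**Proof.** (i) ⇒ (ii) follows from Theorem 4.1 with $\varphi_i=\rho_{i+}$. The implication (i) ⇒ (iii) follows from Corollaries 3.3 and 4.3.

For the converse implications let $E\neq\{0\}$ be a subspace and let $P=P_E$. Choose orthonormal coordinates $\xi_1,\dots,\xi_n$ such that $E$ is spanned by the first $s$ axes.

(ii) ⇒ (i). Suppose that the lifting property fails for $P$. Then there is a bounded sequence $y_p\in P(C)$ such that all points of $C\cap(y_p+E^\perp)$ have norm greater than $p$. Take $h>\sup_p\|y_p\|$ and consider the system

$$\xi_i\ge h,\qquad-\xi_i\ge h,\qquad i=1,\dots,s.$$

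Given $x$ and $p$, let $\delta_i$ be the coordinates of $y_p-Px$. For each $\delta_i\ne0$ give the weight $|\delta_i|$ to the constraint $\operatorname{sign}(\delta_i)\xi_i\ge h$, and give weight zero to all other constraints. The residual of this constraint at $x$ exceeds $|\delta_i|$, so (2) holds. The support is consistent, and $-Aw=y_p-Px$. If $w\ne0$, the long step satisfies $\gamma>1$, and we choose $\mu=1/\gamma$. Then

$$x-\mu\gamma Aw=P_{y_p+E^\perp}(x).$$

This equality also holds if $w=0$.

Thus the PSC-method can carry out alternating projections between $C$ and $y_p+E^\perp$. By (F) they converge to a point of the intersection, so after finitely many steps the norm exceeds $p$. Doing this for $p=1,2,\dots$ in turn gives an unbounded sequence, contrary to (ii).

(iii) ⇒ (i). Fix $h>0$ and let $Q=[-h,h]^s\subset E$. Boundaries are taken relative to $E$. Consider the hyperplanes

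$$\xi_i=\sigma h\qquad\text{and}\qquad\xi_i-\sigma h=\xi_j-\sigma'h,$$

where $i,j\le s$, $i\ne j$ and $\sigma,\sigma'\in\{-1,1\}$.

Start on the first hyperplane, project onto the second, and project back. This replaces $\xi_j$ by $(\xi_j+\sigma'h)/2$ and leaves the other coordinates unchanged. By binary expansion, repetitions with suitable signs bring $\xi_j$ arbitrarily close to any prescribed value in $[-h,h]$. Hence, for each $y\in\operatorname{bd}Q$, the map $P_{y+E^\perp}$ is a pointwise limit of compositions of projections onto our hyperplanes.

Let $Z$ be the closure of the set of points reachable from $0$ by finitely many projections onto $C$ and these hyperplanes. Suppose that $Z$ is unbounded. By nonexpansivity, the set reachable from any other point is then unbounded as well. Concatenating finite sequences, we contradict (iii). So $Z$ is compact. It is invariant under $P_C$ and under $P_{y+E^\perp}$ for every $y\in\operatorname{bd}Q$.

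By (F), the iterates of $P_CP_{y+E^\perp}$ started at $0$ converge to a fixed point $c\in C\cap Z$. The fixed point equation says that $y-Pc\in N_C(c)$. Since $y-Pc\in E$, it follows that $Pc=P_D(y)$, where $D=\operatorname{cl}P(C)$. Thus

$$P_D(\operatorname{bd}Q)\subset P(C\cap Z).$$

Every boundary point $q$ of $D\cap Q$ belongs to $P_D(\operatorname{bd}Q)$. This is clear if $q\in\operatorname{bd}Q$. Otherwise $q\in\operatorname{bd}D$, and an outer normal ray of $D$ at $q$ meets $\operatorname{bd}Q$. A compact convex subset of $E$ is the convex hull of its boundary, so

$$D\cap Q\subset P(\operatorname{conv}(C\cap Z)).$$

The set $\operatorname{conv}(C\cap Z)$ is a bounded subset of $C$. Since $h$ and $E$ were arbitrary, (i) follows. □

**Remark 4.5.** Say that Meshulam's theorem holds for a class of closed convex sets if the projections onto any finite subfamily generate only bounded sequences. By Corollary 4.3 it holds for the sets with the lifting property. By Theorem 4.4 this class contains every other such class which includes the hyperplanes.

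A closed convex cone all of whose linear images are closed is polyhedral [18]. Hence a closed convex cone satisfies the conditions of Theorem 4.4 if and only if it is polyhedral. Example 2.5 shows that, for general sets, closedness of the linear images does not suffice.

**Example 4.6.** None of the restrictions on the method in Theorem 4.4(ii) can be dropped, even if $C$ is the whole space. In each case below the system contains the pair $\xi_1\le-1$, $\xi_1\ge1$.

(a) *Relaxation.* For $\mu_k=2$, alternate reflections in these two constraints generate an unbounded sequence.

(b) *Consistent supports.* Let $n=1$ and $\mu_k=1$, and add the constraint $\xi_1\ge0$. At the origin, the weights $1+\varepsilon$ and $1$ on the pair lead to the point $-(2+\varepsilon)/\varepsilon$. The added constraint leads back to the origin. Repeat this with $\varepsilon\to0$.

(c) *Condition (2).* Let $n=2$ and $\mu_k=1$, and add the constraint $\xi_2\ge0$. At a point with $\xi_2\ge1$, give weight $1$ to a member of the pair with residual $|\xi_1|+1$, and weight $1/(2\xi_2)$ to the added constraint. The support is consistent and $r(x)^\top w\ge1/2$, so these weights are permitted by [10, Definition 1.1]. The long step is at least $2/5$. Hence $\xi_2$ increases by at least $1/(5\xi_2)$ in every step and tends to infinity.

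## 5. An explicit bound in the polyhedral case

Lemma 3.1 uses compactness and gives no numerical bound. If all constraints are linear, the Fejér inequality survives with an explicit additive error which does not accumulate. The function used in the proof is related to the convex sets constructed by Dupuis and Ishii [12] for the Skorokhod problem.

Let $C$ be given by finitely many linear inequalities with unit normals; the case $C=\mathbb R^n$ is allowed. Let $\mathcal A$ consist of these normals and the columns of $A$. Denote by $v\in(0,1]$ the smallest volume of a parallelepiped spanned by a nonempty linearly independent subset of $\mathcal A$.

**Theorem 5.1.** *Let $C$ be polyhedral and let $(x_k)$ be generated by (1)–(3) with $\mu_k\in[0,\bar\mu]$, where $1\le\bar\mu<2$. Put $\eta=2/\bar\mu-1$. Let $z\in C$ and $B>0$ be such that, for every $k$, the constraints with $\omega_{k,i}>0$ have a common solution within distance $B$ of $z$. Then, for all $k$,*

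$$\|x_k-z\|^2\le\|x_1-z\|^2+\Big(\frac{4^nB}{v\,\eta^{(n+1)/2}}\Big)^2. \tag{13}$$

**Proof.** Translate $z$ to the origin. Let $x\mapsto x'$ be either half of an iteration and let $\ell=\|x'-x\|$. We claim that $x-x'$ is a nonnegative combination of vectors $a\in\mathcal A$ satisfying

$$\langle a,x'\rangle\ge-B-\ell, \tag{14}$$

and that

$$\|x'\|^2\le\|x\|^2+2B\ell-\eta\ell^2. \tag{15}$$

For the surrogate step, let $e$ be a common solution of the constraints used, with $\|e\|\le B$. These constraints satisfy $\langle a_i,x\rangle>\beta_i\ge\langle a_i,e\rangle\ge-B$, which gives (14). By (11) and (12) we have $\|x'-e\|^2\le\|x-e\|^2-\eta\ell^2$, which gives (15). For the projection onto $C$, use the constraints active at $x'$ and the facts that $0\in C$ and $\eta\le1$.

Consider the subspaces $E$ spanned by subsets of $\mathcal A$. If $p=\dim E\ge1$, let $v(E)$ be the smallest volume spanned by a basis of $E$ taken from $\mathcal A$, and put

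$$T_E=\frac{4^pB}{v(E)\,\eta^{(p+1)/2}}.$$

Put $T_{\{0\}}=0$ and define

$$V(x)=\max_E\big(\operatorname{dist}(x,E)^2+T_E^2\big).$$

Since $\|x\|^2\le V(x)\le\|x\|^2+\max_ET_E^2$, it suffices to prove that $V(x')\le V(x)$.

Let $E$ attain the maximum at $x'$. Put $T=T_E$ and $u=x'-P_Ex'$. Comparison with the subspace $\{0\}$ gives $\|P_Ex'\|\le T$.

If $\eta\ell^2-2B\ell\ge T^2$, then (15) yields $V(x)\ge\|x\|^2\ge\|x'\|^2+T^2\ge V(x')$.

Otherwise $\ell\le2B/\eta+T/\sqrt\eta$. By (14), every vector $a$ used in the step satisfies

$$\langle a,u\rangle\ge-\big(3B/\eta+2T/\sqrt\eta\big). \tag{16}$$

If $a\in E$, then $\langle a,u\rangle=0$. If $a\notin E$, put $E'=E+\mathbb Ra$ and $\delta=\operatorname{dist}(a,E)$. Then $\operatorname{dist}(x',E')^2=\|u\|^2-\langle a,u\rangle^2/\delta^2$, so the choice of $E$ gives

$$\langle a,u\rangle^2\ge\delta^2(T_{E'}^2-T^2).$$

For $E=\{0\}$ this means $|\langle a,u\rangle|\ge4B/\eta$. For $E\ne\{0\}$ we have $v(E')\le\delta v(E)$, hence $\delta T_{E'}\ge4T/\sqrt\eta$ and $|\langle a,u\rangle|\ge\sqrt{15}\,T/\sqrt\eta$. In this case also $T\ge4B/\eta$, so the bracket in (16) is at most $3T/\sqrt\eta$. In both cases (16) forces $\langle a,u\rangle>0$.

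Therefore $\langle x-x',u\rangle\ge0$. It follows that $\operatorname{dist}(x,E)\ge\|u\|$, and so $V(x)\ge\|u\|^2+T^2=V(x')$. □

By Hoffman's lemma [13], for consistent supports one can take $B=H\|r_+(z)\|$, where $H$ depends only on $A$. The quantity in brackets in (13) is then proportional to the violation of the constraints at $z$. If $z\in M$, letting $B\to0$ gives the usual Fejér inequality.

**Example 5.2.** An exponential factor in (13) is necessary even if $v=\eta=1$. Let $C=\mathbb R^n$ and $\mu_k=1$, and take the constraints $\xi_i\le-1$, $\xi_i\ge1$ for $i=1,\dots,n$. For each coordinate we use at most one constraint, and always one with residual $|\xi_i|+1$. So we can take $z=0$ and $B=\sqrt n$.

We claim that, from any point, finitely many long steps involving only the first $j$ coordinates make the norm of $(\xi_1,\dots,\xi_j)$ at least $N_j=(5/4)^{(j-1)/2}$.

For $j=1$, one step gives $|\xi_1|=1$. Suppose that the claim holds for $j$. Carry out the corresponding steps, and make $|\xi_{j+1}|=1$ by one more step. Now use the weights $|\xi_i|+1$ for $i\le j$, and for coordinate $j+1$ use the weight

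$$S=\Big(\sum_{i\le j}(|\xi_i|+1)^2\Big)^{1/2}\ge N_j.$$

The long step equals $1/2+1/S$, and after it $|\xi_{j+1}|=S/2$. Repeat the procedure for the first $j$ coordinates. The squared norm of the first $j+1$ coordinates is then at least $\frac54N_j^2$, which proves the claim.

In contrast, the simultaneous projection method with $\mu_k\le1$, started at $0$, never leaves the cube $[-1,1]^n$.

## 6. Convergence results

The short step convergence theorem [10, Theorem 5.1] assumes that the iteration operator has a fixed point. For the following sets and weights this assumption holds automatically.

**Corollary 6.1.** *Let $C$ have the lifting property. Let $w:C\to\mathbb R^m_+$ be continuous, with $\omega_i(x)=0$ whenever $\rho_i(x)\le0$. Then, for every $t>0$, the operator $T(x)=P_C(x-tAw(x))$ has a fixed point.*

**Proof.** Take $R$ from Corollary 3.2 for the functions $\operatorname{dist}(\cdot,C)$ and $\rho_{i+}$, $i\in I$. The set $D=\{x\in C:\|x\|\le R+1\}$ is nonempty. By Brouwer's theorem there is $x$ with $x=P_D(x-Aw(x))$. This point minimizes the linear function $\langle Aw(x),\cdot\rangle$ over $D$.

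Corollary 3.2 gives $z\in C$ with $\|z\|\le R$ and $\langle Aw(x),z\rangle\le\langle Aw(x),x\rangle$. Then $z$ is a local, hence global, minimizer of this function over $C$. So $x$ is a minimizer over $C$ as well, that is, $T(x)=x$. □

**Corollary 6.2.** *Let $C_1,\dots,C_m\subset\mathbb R^n$ have the lifting property; for example, let each be a nonempty set defined by finitely many convex polynomial inequalities. Then $T=P_{C_m}\cdots P_{C_1}$ has a fixed point, and $(T^kx)$ converges for every $x$.*

**Proof.** Combine Corollary 4.3 with (F). □

Thus cyclic projections onto such sets always converge to a cycle, even if all the sets are unbounded and have no common point.

Finally, the averaged weights of the sequential long step method of [22], followed by $P_C$, prove infeasibility with an error of order $1/k$.

**Corollary 6.3.** *Let $C$ have the lifting property and let $M=\varnothing$. Let $I$ be covered by $p$ blocks, each solvable in $\mathbb R^n$, which are visited cyclically. Let $(x_k)$ be generated by (1)–(3) with $\mu_k=\mu\in(0,2)$. Suppose that the violated constraints of the current block, if there are any, receive weights at least $\alpha>0$ with sum $1$, and that all other weights vanish. Then the vectors*

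$$u_k=\frac\mu k\sum_{j=1}^k\gamma_jw_j$$

*are bounded, and there are $c,K>0$ such that*

$$u_k^\top r(y)\ge c-\frac{K(1+\|y\|)}k\qquad\text{for all }y\in C,\ k\ge1.$$

*In particular, every cluster point of $(u_k)$ defines a surrogate constraint which is violated at every point of $C$.*

**Proof.** By Theorem 4.1, $(x_k)$ lies in a compact subset of $C$. Since $M=\varnothing$, there is $\sigma>0$ with $\max_i\rho_i(x_k)\ge\sigma$ for all $k$.

If $e$ solves the current block, then $\langle a_i,x_k-e\rangle>0$ for all constraints used in step $k$. So the convex hull of their normals does not contain $0$. There are finitely many possible supports, hence $\|Aw_k\|$ is bounded away from zero when $w_k\neq0$. Thus $(\gamma_k)$ and $(u_k)$ are bounded.

Put $\ell_k=\mu\gamma_k\|Aw_k\|$. Then $\|x_{k+1}-x_k\|\le\ell_k$. Consider $p$ consecutive steps and a constraint whose residual is at least $\sigma$ at their beginning. Either the numbers $\ell_k$ of these steps add up to at least $\sigma/2$, or this residual is still at least $\sigma/2$ when its block is visited. In the second case that step has $\ell_k\ge\mu\alpha\sigma/2$. Hence $\sum_{j\le k}\ell_j^2\ge c_0\lfloor k/p\rfloor$ for some $c_0>0$.

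For $y\in C$, the nonexpansivity of $P_C$ and (3) give

$$2\mu\gamma_jw_j^\top r(y)\ge(2/\mu-1)\ell_j^2+\|x_{j+1}-y\|^2-\|x_j-y\|^2.$$

Sum over $j\le k$ and divide by $2k$. Since $(x_k)$ is bounded, we have $\|x_{k+1}-y\|^2-\|x_1-y\|^2\ge-K_0(1+\|y\|)$ with $K_0$ independent of $k$ and $y$. The assertion follows. □

## References

[1] R. Aharoni, P. Duchet, B. Wajnryb: Successive projections on hyperplanes, J. Math. Anal. Appl. 103 (1984) 134–138.

[2] E. Amaldi, R. Hauser: Boundedness theorems for the relaxation method, Math. Oper. Res. 30 (2005) 939–955.

[3] H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham (2017).

[4] H. H. Bauschke, T. T. Tung: On a result by Meshulam, arXiv preprint (2025).

[5] H. H. Bauschke, T. T. Tung: Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544 (2026).

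[6] E. G. Belousov, D. Klatte: A Frank–Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002) 37–48.

[7] H. D. Block, S. A. Levin: On the boundedness of an iterative procedure for solving a system of linear inequalities, Proc. Amer. Math. Soc. 26 (1970) 229–235.

[8] F. E. Browder, W. V. Petryshyn: The solution by iteration of nonlinear functional equations in Banach spaces, Bull. Amer. Math. Soc. 72 (1966) 571–575.

[9] C. Byrne: Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[10] A. Cegielski: Convergence of the projected surrogate constraints method for the linear split feasibility problems, J. Convex Anal. 14 (2007) 169–183.

[11] P. L. Combettes: Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections, IEEE Trans. Image Process. 6 (1997) 493–506.

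[12] P. Dupuis, H. Ishii: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991) 31–62.

[13] A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[14] V. Klee: Asymptotes and projections of convex sets, Math. Scand. 8 (1960) 356–362.

[15] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu: Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[16] R. Meshulam: On products of contractions, Discrete Math. 154 (1996) 307–310.

[17] M. Minsky, S. Papert: Perceptrons, MIT Press, Cambridge (1969).

[18] H. Mirkil: New characterizations of polyhedral cones, Canad. J. Math. 9 (1957) 1–4.

[19] G. Pierra: Decomposition through formalization in a product space, Math. Programming 28 (1984) 96–115.

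[20] D. Reem, Y. Censor: On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797 (2026).

[21] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[22] K. Yang, K. G. Murty: New iterative methods for linear inequalities, J. Optimization Theory Appl. 72 (1992) 163–185.
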